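# Score Distillation Beyond the True Noise Level: Quantization of the Student

Claude

*Autonomous unpublished manuscript*

## Abstract

Restoration Score Distillation (RSD) learns a generator from noisy data, and its authors advise overestimating the noise level when it is unknown. We determine what the distillation objective then selects. Let $\delta>0$ be the excess of the assumed noise variance over the true one. For every compactly supported data law and every such $\delta$, the optimal student lives on a compact null set. In one dimension it has finitely many outputs.

As $\delta\to0$, this collapse is governed by the first degree at which the moments of the data, run backward under the heat flow, lose positivity. For data spread over a convex body, the Wasserstein error has exact order $\delta^{1/4}$. For uniform data on $[-1,1]$, all but an exponentially small part of the student sits on $(1+o(1))(4\theta_*/\delta)^{1/4}$ atoms, where $\theta_*$ is a constant defined by the Volterra operator. Adding one isolated point to the data raises the error to exact order $1/\log(1/\delta)$. In contrast, underestimating the variance by $\delta$ costs at most $\sqrt{d\delta}$ in dimension $d$.

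## 1 Introduction

Training a generative model on noisy measurements requires a noise level, which is seldom known exactly. Zhang et al. [1] study this issue empirically for RSD. On CIFAR-10 with true level $\sigma=0.2$, they report an FID of $103.55$ at the assumed level $\hat\sigma=0.15$ and $16.07$ at $\hat\sigma=0.25$. They interpret overestimation as regularization and bias their noise estimate upward on purpose.

**Problem Statement.** We observe $y=x+\sigma\epsilon$ with $x\sim\mu$, and run both phases of RSD with level $\hat\sigma$. Put
$$\delta:=\hat\sigma^2-\sigma^2 .$$
When $\delta>0$, the student is asked to remove noise that was never added, and no generator can match the teacher. *Which distribution does the objective select, and how far is it from $\mu$?*

**Background and limitations.** The theory in [1] treats linear Gaussian models, or assumes that some generator reproduces the measurement law exactly. Neither covers this question. Meister [2] studies misspecified noise in density deconvolution. Serov, Balanov and Bendory [3] study finite Gaussian mixtures fitted with the wrong variance, and locate the threshold above which merging all means becomes locally optimal.

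Discreteness caused by an analytic optimality condition is classical for channel capacity [4], Fisher information minimization [5] and rate–distortion [6]. Counting complex zeros gives upper bounds on support size [7, 8], and we use both ideas. To our knowledge, these works do not give matching bounds on support size or estimation error as a variance mismatch vanishes.

**Contributions.** **Collapse:** every overestimate makes the optimal student singular, even with perfect scores and unlimited capacity (Theorem 1). **A general law:** one moment-theoretic quantity controls the residual loss, the Wasserstein error and the number of atoms, from above and below (Theorem 2). **Sharp rates:** we evaluate this quantity, obtaining a fourth-root law and a logarithmic law in every dimension, with exact constants for the atom counts in two examples (Theorem 3).

## 2 Background

Write $\gamma_s$ for $\mathcal N(0,sI_d)$ and its density, $Z$ for an independent standard normal vector, and $\nu(g)=\int g\,d\nu$. The Fisher divergence is $\mathcal F(p\|q)=\mathbb E_p|\nabla\log p-\nabla\log q|^2$, and $B_R$ is the closed centered ball of radius $R$.

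### 2.1 Diffusion Models for Noisy Data

At nominal variance $s>\hat\sigma^2$, the objective of [9] used by RSD forms $y_s=y+\sqrt{s-\hat\sigma^2}\,Z$ and minimizes
$$\mathbb E\Big|\tfrac{s-\hat\sigma^2}{s}D(y_s)+\tfrac{\hat\sigma^2}{s}y_s-y\Big|^2 .$$
By Tweedie's formula, the minimizer is $D(y)=y+s\nabla\log p_s(y)$, where $p_s$ is the law of $y_s$. For the teacher,
$$p_s=\mu*\gamma_{s-\delta}.$$

### 2.2 Score Distillation with an Assumed Noise Level

Let $q$ be the law of the generator. The fake diffusion model is trained in the same way on generated samples corrupted at level $\hat\sigma$, so it learns the score of $q*\gamma_s$. The idealized distillation loss of [1, 10] is therefore
$$\mathcal L_\delta(q)=\int\mathcal F\big(q*\gamma_s\,\|\,\mu*\gamma_{s-\delta}\big)\,w(ds),\tag{1}$$
where $w$ absorbs the noise schedule and all time weights.

## 3 The Student under an Overestimated Noise Level

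**Assumption 1 (Bounded Data).** The law $\mu$ is supported in $B_a$ for some $a\ge1$.

**Assumption 2 (Ideal Distillation).** The student minimizes (1) over all probability measures on $\mathbb R^d$. The weight $w$ is a fixed probability measure on a bounded interval $[s_0,s_1]$, with $s_0>\hat\sigma^2$.

Both assumptions hold throughout. We write $q_\delta$ for the minimizer and $\ell_\delta$ for the minimum. If $\delta\le0$, the unique law with zero loss is $q_\delta=\mu*\gamma_{|\delta|}$, so $W_1(q_\delta,\mu)\le\sqrt{d|\delta|}$.

### 3.1 Collapse at every overestimate

**Theorem 1.** *Let $0<\delta<s_0$. The minimizer $q_\delta$ exists and is unique, $\ell_\delta>0$, and the following hold.*

1. ***(collapse)** The support of $q_\delta$ is compact and lies in the zero set of a nonzero real-analytic function. It is Lebesgue null, and it is finite if $d=1$.*
2. ***(products and subspaces)** The student of a product law is the product of the students. If $\mu$ lives on an affine subspace, then $q_\delta$ is the student of the problem posed inside that subspace.*

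**Discussion.** Overestimation leaves no noise in directions normal to the affine hull of the data, which fits the clean samples reported in [1]. It also removes variation within that hull. By part 2, we may take $d$ to be the dimension of the hull in the next two subsections.

### 3.2 General guarantees

Formally, the student is asked to be $e^{-\delta\Delta/2}\mu$. This is not a probability measure, but it does act on polynomials:
$$\Lambda_\delta(P):=\mu\big(e^{-\delta\Delta/2}P\big)=\mathbb E\,P(X+i\sqrt\delta Z),\qquad X\sim\mu .$$
Define the *critical degree*
$$k(\delta):=\min\{\deg P:\ P\ge0\text{ on }\mathbb R^d,\ \Lambda_\delta(P)<0\}.$$
It is even and nonincreasing in $\delta$. The inverse notion, the largest variance removable from a fixed number of moments, appears in Lindsay's variance estimator [11] (see also [12]) and in the heat distance of Curto and di Dio [13].

**Assumption 3 (A Full-Dimensional Part).** On some ball $B$, the law $\mu$ dominates a positive multiple of Lebesgue measure.

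**Theorem 2.** *Under Assumption 3, $\ell_\delta\to0$ as $\delta\downarrow0$. Define $\kappa=\kappa_\delta>1$ by $\ell_\delta=\kappa^{-\kappa}$. Fix $\varepsilon\in(0,1)$ and put $k_-=k((1+\varepsilon)\delta)$ and $k_+=k((1-\varepsilon)\delta)$. Then, as $\delta\downarrow0$:*

1. ***(residual loss)** $(1-o(1))\,k_-\le\kappa\le(1+o(1))\,k_+$.*
2. ***(Wasserstein error)** For constants $c,C>0$,*
$$\frac c\kappa\le W_1(q_\delta,\mu)\le\frac C\kappa+\sqrt{d\delta}.$$
*The lower bound also holds for every law $\nu$ with $\mathcal L_\delta(\nu)\le\ell_\delta+\ell_\delta^2$.*
3. ***(number of atoms)** Let $d=1$, and let $N_\delta$ count the atoms of $q_\delta$ in $[-\log\kappa,\log\kappa]$. The other atoms have total mass at most $e^{-\kappa}$, and*
$$(1-o(1))\,k_-\le2N_\delta\le(1+o(1))\,k_+ .$$

**Discussion.** The student behaves like a Gauss quadrature rule. It fits about as many moments as positivity permits, and in one dimension it spends one atom for every two of them. The critical degree involves neither $\sigma$ nor $w$, so changing the schedule cannot change these leading-order bounds on the count.

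Whenever $\kappa=O(\delta^{-1/2})$, the error has order $\log\log(1/\ell_\delta)/\log(1/\ell_\delta)$. Logarithmic rates of this kind are familiar as worst cases in Gaussian deconvolution. Here the optimizer itself attains one, for a fixed data law.

### 3.3 Quantitative analysis for specific data

Let $(Vg)(x)=\int_x^1g$ be the Volterra operator on $L^2[0,1]$. Let $\theta_*$ be the smallest $\theta>0$ for which
$$A(\theta):=\sum_{j\ge0}\frac{(-\theta)^j}{j!}(V^*)^jV^j$$
has a nontrivial kernel. We prove that $0<\theta_*<\infty$. A rough numerical calculation, which we do not use, suggests $\theta_*\approx3.4$.

**Theorem 3.** *The following hold as $\delta\downarrow0$.*

1. ***(convex bodies)** Suppose $\mu$ has a density that is bounded above and away from zero on a convex body, and vanishes outside it. Then*
$$k(\delta)\asymp\delta^{-1/4},\qquad W_1(q_\delta,\mu)\asymp\delta^{1/4}.$$
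2. ***(an interval)** If $\mu$ is uniform on $[-1,1]$, then $N_\delta\sim(4\theta_*/\delta)^{1/4}$.*
3. ***(mixed dimensions)** Suppose Assumption 3 holds, and some open set $U$ with $\mu(U)>0$ meets $\operatorname{supp}\mu$ only inside a hyperplane. Then*
$$k(\delta)\asymp\log(1/\delta),\qquad W_1(q_\delta,\mu)\asymp\frac1{\log(1/\delta)}.$$
4. ***(an interval and a point)** Suppose $\mu$ puts mass $\alpha\in(0,1)$ at $b>1$ and spreads the rest uniformly on $[-1,1]$. Then*
$$N_\delta\sim\frac{\log(1/\delta)}{2\operatorname{arccosh}b}.$$

**Corollary 1 (Overestimation is asymptotically worse).** *If $\mu$ satisfies Assumption 3 and has a density of bounded variation, then $W_1(q_{-\delta},\mu)=O(\delta)$, while $W_1(q_\delta,\mu)/\delta\to\infty$.*

**Discussion.** Parts 2 and 4 show that the effect is nonlocal. One repeated data point, of any fixed probability, cuts the number of atoms available for the whole interval from polynomial to logarithmic in $1/\delta$. By Lemma 3 below, the logarithmic error rate is the worst possible under Assumption 3.

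These results are compatible with the experiments of [1]. If the data span only $r<d$ dimensions, underestimation costs at least a constant times $\sqrt{(d-r)\delta}$, as the distance to the affine hull shows. The cost of overestimation does not depend on $d$, by Theorem 1. Overestimation therefore wins at fixed $\delta$ when the ambient dimension is large. For the laws in Theorem 3, it loses at fixed $d$ as $\delta\to0$.

## 4 Conclusion

Overestimating the noise level regularizes the ideal RSD student by quantizing it. The backward heat flow of the data's moments sets the resolution, which is $\delta^{1/4}$ for convex bodies and only $1/\log(1/\delta)$ for the mixed-dimensional laws above. Limitations are discussed in Appendix A, and all proofs are in Appendix B.

## A Discussions and Limitations

**Optimization.** The results concern the population objective (1), not finite samples or the dynamics of the surrogate loss used in practice. Since $\ell_\delta$ is very small, a generator that is stopped early or has limited capacity need not collapse.

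**Higher dimensions.** For $d>1$ we prove singularity and sharp Wasserstein rates, but not finite support, which can fail. By uniqueness, rotation-invariant data have a rotation-invariant student.

**Corruption operators.** For $y=Hx+\sigma\epsilon$ with a fixed matrix $H$ of full row rank, the loss is (1) applied to $H_\sharp q$ and $H_\sharp\mu$. The theorems then describe $H_\sharp q$.

## B Proofs

Constants $c,C>0$ may depend on $\mu$, $d$, $w$ and fixed auxiliary parameters. Outside the proof of Theorem 1, they depend neither on $\delta\le s_0/2$ nor on polynomial degrees. We abbreviate $\ell=\ell_\delta$.

Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$, and let $T_n$ be the Chebyshev polynomial. We use the following known facts, where $\deg P\le n$ and $n\ge1$.

- **(F1) Norm equivalence.** On a fixed ball or cube, $\|P\|$, $\sup|P|$ and $\int|P|$ agree up to factors $C^n$. Also $|P(z)|\le\|P\|\max(1,|z|)^n$ on $\mathbb C^d$.
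- **(F2) Remez inequality [14].** For measurable $E\subset B$ of positive volume, $\sup_B|P|\le(4d|B|/|E|)^n\sup_E|P|$.
- **(F3) Tubes [15].** If $P\not\equiv0$, the points of $B$ within distance $r\le1/n$ of $\{P=0\}$ have volume at most $Cnr$.
- **(F4) Markov inequality [16].** On a convex body $K$, $\|\partial_iP\|_{L^p(K)}\le Cn^2\|P\|_{L^p(K)}$ for $p=1,\infty$.
- **(F5) Poincaré inequality [17].** The measure $\mu*\gamma_v$ has Poincaré constant at most $ve^{4a^2/v}$.
- **(F6) Truncated moments [18, Ch. 9].** A linear functional that is nonnegative on nonnegative univariate polynomials of degree at most $2m$ agrees with a positive measure up to degree $2m-1$.

### B.1 Proof of Theorem 1

Put $f_s=\nabla\log p_s$ and $u^q_s=\nabla\log(q*\gamma_s)$. For $X\sim q$ and $Y=X+\sqrt sZ$, Tweedie's formula gives $u^q_s(Y)=-\mathbb E[Z\mid Y]/\sqrt s$. If $M^2=q(|x|^2)<\infty$, then
$$|(s-\delta)f_s(y)+y|\le a,\qquad|u_s^q(y)|\le\frac{|y|+M}s,\qquad q*\gamma_s(y)\ge\gamma_s(0)e^{-(|y|+M)^2/2s}.\tag2$$
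The first bound is Tweedie's formula for $\mu$, and the third is Jensen's inequality. For the second, the posterior reweights $q$ by a decreasing function of $|x-y|^2$, which can only lower the mean of $|x-y|^2$.

For a family of vector fields $g=(g_s)$, define
$$\mathcal R_g(x)=\int\mathbb E\big|g_s(x+\sqrt sZ)+Z/\sqrt s\big|^2w(ds),\qquad\psi_q=\mathcal R_f-\mathcal R_{u^q}.$$
For $q$ and $\nu$ with finite second moments, orthogonality of conditional expectation gives
$$\nu(\psi_q)=\mathcal L_\delta(\nu)-\int\mathcal F(\nu*\gamma_s\|q*\gamma_s)\,w(ds).\tag3$$
Expanding the squares, with $u=u^q$, gives
$$\psi_q(z)=\iint(f_s-u_s)(y)\cdot\big[(f_s+u_s)(y)\gamma_s(y-z)-2\nabla\gamma_s(y-z)\big]\,dy\,w(ds).\tag4$$
By (2), this formula defines an entire function of $z\in\mathbb C^d$.

**Existence.** For every $q$ we have $\mathbb E|u_s^q(Y)|^2\le d/s$. By the first bound in (2), a bound on $\mathcal L_\delta(q)$ therefore bounds the second moment of $q$. A minimizing sequence thus has a weakly convergent subsequence. Along it, $q*\gamma_s$ and its gradient converge pointwise, so Fatou's lemma yields a minimizer $q$. Zero loss would force $q*\gamma_\delta=\mu$, which is impossible for compactly supported $\mu$.

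**Optimality condition.** Let $q^t$ be the mixture of $q$ and the point mass at $x$, with weights $1-t$ and $t$. By (3),
$$\ell\le\mathcal L_\delta(q^t)=q^t(\psi_{q^t})\le(1-t)\ell+t\,\psi_{q^t}(x).$$
Hence $\psi_{q^t}(x)\ge\ell$. Let $t\downarrow0$, using (2) for dominated convergence. Since $q(\psi_q)=\ell$, we obtain
$$\psi_q\ge\ell\ \text{ on }\mathbb R^d,\qquad\psi_q=\ell\ \text{ on }\operatorname{supp}q.\tag5$$
Conversely, (3) shows that any $q$ with $\psi_q\ge\mathcal L_\delta(q)$ everywhere is the unique minimizer.

**Support.** By (2),
$$\psi_q(x)\ge|x|^2\int\big[(s-\delta)^{-2}-s^{-2}\big]w(ds)-C(1+|x|).$$
The right side tends to infinity with $|x|$. So $\psi_q-\ell$ is a nonzero analytic function with compact real zero set, which proves part 1.

**Products and subspaces.** For a product teacher and a product student, both $\psi_q$ and $\mathcal L_\delta(q)$ are sums over the factors. The product of the minimizers thus satisfies the sufficient condition above. If $\mu$ and $q$ are both the point mass at $0$, direct calculation gives $\psi_q(x)=\psi_q(0)+c|x|^2$, so $q$ is optimal. The subspace claim follows from these two facts and the invariance of (1) under isometries. ∎

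### B.2 Proof of Theorem 2

From now on $q=q_\delta$ and $u=u^q$. We need four lemmas. The first turns the loss into a bound on moments.

**Lemma 1.** *For $n\ge1$ we have $q(|x|^{2n})\le(Cn)^n$. For $\deg P\le n$,*
$$|q(P)-\Lambda_\delta(P)|\le\sqrt\ell\,(Cn)^{n/2}\|P\|.$$

*Proof.* Jensen's inequality and (2) give $\mathcal R_f(x)\ge(|x|-a)_+^2/s_1^2$. Comparison with a point mass gives $\ell\le C$. So (5) implies $|x|^2\le C(1+\mathcal R_u(x))$ on the support of $q$. Moreover,
$$\mathcal R_u(x)=\int s^{-1}\,\mathbb E\big[|Z-\mathbb E[Z\mid Y]|^2\,\big|\,X=x\big]\,w(ds).$$
Jensen's inequality gives $q(\mathcal R_u^n)\le C^n\mathbb E|Z|^{2n}\le(Cn)^n$, which proves the first claim.

Choose $s\in[s_0,s_1]$ with $\mathcal F(q*\gamma_s\|p_s)\le\ell$. Applying (F5) to $\sqrt{q*\gamma_s/p_s}$ gives $\int(\sqrt{q*\gamma_s}-\sqrt{p_s})^2\le C\ell$. With $\tilde P(y)=\mathbb EP(y+i\sqrt sZ)$, we have
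$$q(P)-\Lambda_\delta(P)=\int\tilde P\,(q*\gamma_s-p_s).$$
By (F1) and the first claim, $\int\tilde P^2(q*\gamma_s+p_s)\le(Cn)^n\|P\|^2$. Cauchy–Schwarz completes the proof. ∎

The next lemma replaces entire functions by polynomials. For entire $G$, we continue to write $\Lambda_\delta(G)=\mathbb EG(X+i\sqrt\delta Z)$ with $X\sim\mu$.

**Lemma 2.** *Let $G$ be entire on $\mathbb C^d$, with values in a Hilbert space and $|G(z)|\le\Gamma e^{C|z|^2}$. Let $G_{>n}$ be its Taylor remainder after degree $n$. For fixed $R$, large $n$ and $\delta n\le1$,*
$$\sup_{B_R}|G_{>n}|+|\Lambda_\delta(G_{>n})|\le\Gamma\,(C/n)^{n/2}.$$

*Proof.* Cauchy's estimate at radius $\sqrt j$ bounds the homogeneous part of degree $j$ by $\Gamma(C|z|^2/j)^{j/2}$. Also $\mathbb E|X+i\sqrt\delta Z|^j\le(a+C\sqrt{\delta j})^j$. Both terms are therefore at most $\Gamma\sum_{j>n}(C/j+C\delta)^{j/2}$, and the claim follows. ∎

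We will apply Lemma 2 through two facts about the Gaussian kernel. First, $|\gamma_s(y-z)|=\gamma_s(y-\operatorname{Re}z)e^{|\operatorname{Im}z|^2/2s}$. Together with (2), this gives
$$\iint(1+|y|)^2\,\frac{|\gamma_s(y-z)|^2+|\nabla\gamma_s(y-z)|^2}{\nu*\gamma_s(y)}\,dy\,w(ds)\le Ce^{C|z|^2},\tag6$$
uniformly over laws $\nu$ with bounded second moment. Second, a Gaussian integral gives
$$\Lambda_\delta\big(\gamma_s(y-\cdot)\big)=p_s(y),\qquad\Lambda_\delta\big(\nabla\gamma_s(y-\cdot)\big)=f_s(y)p_s(y).\tag7$$
For small $\delta$, the bound (6) justifies exchanging $\Lambda_\delta$ with the integrals below.

**Lemma 3.** *As $\delta\downarrow0$, we have $\delta k(\delta)\to0$. Under Assumption 3, also $k(\delta)\ge c\log(1/\delta)$.*

*Proof.* Let $\mu_1$ be the first marginal of $\mu$. By (F6), for each integer $0\le n\le k(\delta)-3$ there is a probability measure $\nu$ on $\mathbb R$ such that
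$$\rho:=\nu*\gamma_\delta\ \text{ has the same moments as }\mu_1\text{ up to degree }n.\tag8$$
Translate so that $\max\operatorname{supp}\mu_1=0$. Suppose that $k(\delta)\ge3\lambda/\delta$ along a sequence, with $\lambda>0$ fixed. Take $m=\lfloor\lambda/\delta\rfloor$ and $n=2m$. For fixed $\eta\in(0,1)$, testing (8) on $T_m(1+x/a)^2$ gives
$$\rho([\eta,\infty))\le4e^{-c\lambda\sqrt\eta/\delta}.$$
For small $\delta$, a Gaussian of variance $\delta$ centered in $[-2\eta,\infty)$ gives $[\eta,\infty)$ mass at least $e^{-5\eta^2/\delta}$. If $\eta$ is small enough, it follows that $\nu([-2\eta,\infty))\to0$, and hence $\rho((-\eta,\infty))\to0$. But $\rho\to\mu_1$ weakly by the method of moments, and $\mu_1((-\eta,\infty))>0$. This contradiction proves the first claim.

For the second, let $P\ge0$ have degree $n$. Assumption 3 and (F1) give $\mu(P)\ge C^{-n}\|P\|$. Since $\|\Delta P\|\le n^2\|P\|$, we also have $|\Lambda_\delta(P)-\mu(P)|\le a^n(e^{\delta n^2/2}-1)\|P\|$. So $\Lambda_\delta(P)\ge0$ when $n\le c\log(1/\delta)$. ∎

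The critical degree is defined by a sign alone. The last lemma shows that a small relative change in $\delta$ turns that sign into an exponential margin.

**Lemma 4.** *Fix $\varepsilon,\eta\in(0,1)$. There are constants $C,R$ such that the following hold for small $\delta$.*

- *(a) Some nonzero $Q\ge0$ of degree at most $k_+$ has $\Lambda_\delta(Q)\le-C^{-k_+}\|Q\|$.*
- *(b) Every $P$ of degree at most $(1-\eta)k_-$ that is nonnegative on $B_R$ has $\Lambda_\delta(P)\ge C^{-k_-}\|P\|$.*

*Proof.* We first claim that for fixed $\tau\in(0,1)$, every $t>0$ and every $P\ge0$ of degree at most $n$,
$$P*\gamma_t\le C_\tau^n\,P*\gamma_{\tau t}\quad\text{pointwise}.\tag9$$
Fix $x$ and put $S(v)=P(x+\sqrt{nt}\,v)$. By (F1), the left side is $\mathbb ES(Z/\sqrt n)\le C^n\|S\|$. The density of $\sqrt{\tau/n}\,Z$ is at least $C_\tau^{-n}$ on $B_1$. So (F1) also gives $P*\gamma_{\tau t}(x)\ge C_\tau^{-n}\|S\|$, after enlarging $C_\tau$. This proves (9).

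Note that $\Lambda_\delta(P*\gamma_t)=\Lambda_{\delta-t}(P)$. Also, if $\delta n\le1$ and $t\le\delta$, then (F1) gives
$$|\Lambda_\delta(P)|+\|P*\gamma_t\|\le C^n\|P\|\qquad(\deg P\le n).\tag{10}$$
By Lemma 3, this applies to all degrees used here.

(a) Take $P\ge0$ of degree $n=k_+$ with $\|P\|=1$ and $\Lambda_{(1-\varepsilon)\delta}(P)<0$. Set $Q=C_\varepsilon^nP*\gamma_{\varepsilon\delta}-P*\gamma_\delta$. Then $Q\ge0$ by (9), $\|Q\|\le C^n$ by (10), and $\Lambda_\delta(Q)\le-\mu(P)\le-C^{-n}$.

(b) Put $m=k_--2$. The functional $\Lambda_{(1+\varepsilon)\delta}$ is nonnegative on nonnegative polynomials of degree at most $m$. For any such polynomial $Q$, (9) gives
$$\Lambda_\delta(Q)=\Lambda_{(1+\varepsilon)\delta}(Q*\gamma_{\varepsilon\delta})\ge C^{-m}\Lambda_{(1+\varepsilon)\delta}(Q*\gamma_{(1+\varepsilon)\delta})=C^{-m}\mu(Q)\ge C_1^{-m}\|Q\|.$$
Now let $n=\lfloor(1-\eta)k_-\rfloor$ and $R\ge1$, and let $P$ be as in the statement with $\|P\|=1$. The polynomial $Q=P+R^{n-m}|x|^m$ is nonnegative on all of $\mathbb R^d$, and $\|Q\|\ge1$. By (10),
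$$\Lambda_\delta(P)\ge C_1^{-m}-R^{n-m}C_2^m,$$
where $C_1,C_2$ do not depend on $R$. Since $m-n\ge\eta m/2$ for small $\delta$, a large fixed $R$ suffices. ∎

We now prove the theorem in five steps.

**Residual loss.** The polynomial in Lemma 4(a) has $q(Q)\ge0$. Lemma 1 therefore gives $\ell\ge(Ck_+)^{-k_+}$.

For the upper bound, let $n=\lfloor(1-\eta)k_-\rfloor$. The moment vectors up to degree $n$ of probability measures on $B_R$ form a compact convex set. By Lemma 4(b), no hyperplane strictly separates the moments of $\Lambda_\delta$ from this set. Hence some probability measure $\nu$ on $B_R$ agrees with $\Lambda_\delta$ up to degree $n$.

Consider
$$G(z):\ (y,s)\mapsto\nabla\gamma_s(y-z)-f_s(y)\gamma_s(y-z)$$
as an element of $L^2\big(dy\,w(ds)/\nu*\gamma_s(y)\big)$. By (6), it satisfies the hypothesis of Lemma 2 with $\Gamma=C$. By (7), $\Lambda_\delta(G)=0$. Therefore
$$\ell\le\mathcal L_\delta(\nu)=|\nu(G)|^2=|\nu(G_{>n})-\Lambda_\delta(G_{>n})|^2\le(C/n)^n.$$
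Since $\eta$ is arbitrary, part 1 follows. By Lemma 3, $\kappa\to\infty$ and $\delta\kappa\to0$. Below we use that $C^\kappa=\ell^{-o(1)}$, and that $n^n=\ell^{-\lambda+o(1)}$ when $n\sim\lambda\kappa$.

**Size of the optimality certificate.** Put $\Psi=\psi_q-\ell$. By (5), it is nonnegative on $\mathbb R^d$ and vanishes on the support of $q$. Cauchy–Schwarz in (4), together with (6) and the moment bound of Lemma 1, gives
$$|\Psi(z)|\le C\sqrt\ell\,e^{C|z|^2}.\tag{11}$$
To bound $\Psi$ from below, we test it against $\Lambda_\delta$. By (4) and (7),
$$\Lambda_\delta(\Psi)=-\ell-\iint|f_s-u_s|^2p_s\,dy\,w(ds)\le-\ell.$$
Let $P_*$ be the Taylor polynomial of $\Psi$ of degree $n_*=\lceil4\kappa\rceil$. By Lemma 2, the remainder is at most $\ell^{5/2-o(1)}\le\ell^2$, both on $B$ and under $\Lambda_\delta$. So $|\Lambda_\delta(P_*)|\ge\ell/2$, and (10) and (F1) yield
$$\sup_B|P_*|\ge\ell^{1+o(1)},\qquad\sup_B|\Psi-P_*|\le\ell^2.\tag{12}$$

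**Wasserstein lower bound.** Suppose $\mathcal L_\delta(\nu)\le\ell+\ell^2$, so that $\nu(\Psi)\le\ell^2$ by (3). Let
$$E=\{x\in B:|P_*(x)|\le\ell^{3/2}\}.$$
On $B\setminus E$ we have $\Psi\ge\ell^{3/2}/2$, and hence $\nu(B\setminus E)\le2\sqrt\ell$. By (F2) and (12),
$$|E|/|B|\le4d\,\ell^{(1/2-o(1))/n_*}=\kappa^{-1/8+o(1)}\to0.$$
A point of $B\setminus E$ within distance $r$ of $E$ is within distance $r$ of the variety $\{P_*^2=\ell^3\}$. Take $r=c/n_*$ with $c$ small. By (F3), at least half the volume of $B$ then lies at distance at least $r$ from $E\cup B^c$.

The $1$-Lipschitz function $g=\min\{r,\operatorname{dist}(\cdot,E\cup B^c)\}$ therefore has $\mu(g)\ge cr$, while $\nu(g)\le2r\sqrt\ell$. This gives $W_1(\nu,\mu)\ge c/\kappa$.

**Wasserstein upper bound.** This step is the usual comparison of moments. Put $\rho=q*\gamma_\delta$ and $n=2\lfloor\kappa/4\rfloor$. For $\deg P\le n$, Lemma 1 and (10) give
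$$|\rho(P)-\mu(P)|=|(q-\Lambda_\delta)(P*\gamma_\delta)|\le\ell^{1/4-o(1)}\|P\|.$$
In particular, $\rho(|x|^n)\le2a^n$.

Let $g$ be $1$-Lipschitz with $g(0)=0$. Jackson's theorem provides $P$ of degree at most $n$ with $|g-P|\le CR/n$ on $[-R,R]^d$. By (F1), $\|P(R\,\cdot)\|\le RC_0^n$, where $C_0\ge1$ does not depend on $R$. Outside the cube we thus have $|g-P|\le2R(C_0|x|/R)^n$. Choosing $R=2C_0a$ gives
$$|\rho(g)-\mu(g)|\le C/n+C2^{-n}+\ell^{1/4-o(1)}\le C/\kappa.$$
Since $W_1(q,\rho)\le\sqrt{d\delta}$, part 2 follows.

**Counting atoms.** Let $d=1$. With the same $n$, Lemma 1 and (10) give $q(x^n)\le C^n$. The mass outside $[-\log\kappa,\log\kappa]$ is therefore at most $(C/\log\kappa)^n\le e^{-\kappa}$.

By (12), some $x_0\in B$ has $\Psi(x_0)\ge\ell^{1+o(1)}$. By (11), $|\Psi|\le\ell^{1/2-o(1)}$ on the circle $|z-x_0|=\sqrt\kappa$. Every atom is a zero of $\Psi$ of order at least two, so Jensen's formula gives
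$$2N_\delta\,\log\frac{\sqrt\kappa}{2\log\kappa}\le\big(\tfrac12+o(1)\big)\kappa\log\kappa.$$
Hence $2N_\delta\le(1+o(1))\kappa\le(1+o(1))k_+$.

For the lower bound, fix $\eta$ and take $R$ from Lemma 4. Let $x_1,\dots,x_J$ be the atoms in $[-R,R]$, and suppose that $2J+2\le(1-\eta)k_-$. The polynomial
$$P(x)=(R^2-x^2)\prod_{j\le J}(x-x_j)^2$$
is nonnegative on $[-R,R]$, and $q(P)\le0$. Lemma 4(b), Lemma 1 and part 1 then give
$$C^{-k_-}\le\sqrt\ell\,(Ck_-)^{(1-\eta)k_-/2}\le k_-^{-(\eta/2-o(1))k_-}.$$
This is false for small $\delta$. Since $N_\delta\ge J$ eventually and $\eta$ is arbitrary, part 3 follows. ∎

### B.3 Proof of Theorem 3

By Theorem 2, it suffices to evaluate $k(\delta)$. For the exact constants in parts 2 and 4, we then let $\varepsilon\downarrow0$. We repeatedly use the finite expansion
$$\Lambda_\delta(P)=\sum_{j\ge0}\frac{(-\delta/2)^j}{j!}\,\mu(\Delta^jP).\tag{13}$$

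**Convex bodies, lower bound on $k$.** For $P\ge0$ of degree $n$, (13) and (F4) with $p=1$ give
$$|\Lambda_\delta(P)-\mu(P)|\le C(e^{C\delta n^4}-1)\mu(P).$$
Hence $k(\delta)\ge c\delta^{-1/4}$.

**Convex bodies, upper bound on $k$.** Suppose that $k(\delta)\delta^{1/4}\to\infty$ along a sequence, and take $\nu,\rho$ from (8) with $n=k(\delta)-3$. After an affine change of variable, which multiplies $\delta$ by a constant, $\mu_1$ has support $[0,1]$. Contracting the body toward a point with first coordinate $0$ shows that
$$\mu_1([0,\lambda t])\le C\lambda^d\mu_1([0,t])\qquad(\lambda\ge1,\ t>0).\tag{14}$$
Put $h=\sqrt\delta$ and $M=\mu_1([0,h])$. We show that the Gaussian mixture $\rho$ cannot imitate the edge of $\mu_1$ at scale $h$.

For $m\ge1$, consider the polynomial
$$S_m(x)=\frac{1-T_m(1-2x)}{2m^2x}.$$
At $x=\sin^2\varphi$ it equals $(\sin m\varphi/(m\sin\varphi))^2$. Hence $S_m\ge4/\pi^2$ on $(-\infty,m^{-2}]$, and $0\le S_m\le\min\{1,(m^2x)^{-1}\}$ on $[0,1]$. Let $Q_m=S_m^{2d+4}$, which is nonnegative on $\mathbb R$. Summing (14) over dyadic intervals gives
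$$\mu_1\big((1+m^2x)^2Q_m\big)\le C\mu_1([0,m^{-2}]).\tag{15}$$
We test (8) in three ways. All the degrees are admissible because $h^{-1/2}=o(k(\delta))$.

First, for $1\le\lambda\le1/h$, use $Q_m$ with $m=\lfloor(\lambda h)^{-1/2}\rfloor$. By (14) and (15),
$$\rho((-\infty,\lambda h])\le C\lambda^dM.\tag{16}$$
For $\lambda>1/h$, the same bound follows directly from (14).

Second, fix $m=\lfloor h^{-1/2}\rfloor$ and $j=\lfloor k(\delta)/4\rfloor$, and use $Q_m(x)T_j(1-2x)^2$. Since $j\sqrt h\to\infty$,
$$\rho((-\infty,-h])\le CM\,T_j(1+2h)^{-2}=o(M).\tag{17}$$

Third, let $P=(\lambda_0-x/h)Q_m$ for a large constant $\lambda_0$. By (14) and (15), $\rho(P)=\mu_1(P)\ge M$ and $\rho(P^2)=\mu_1(P^2)\le CM$. Since $P\le0$ to the right of $\lambda_0h$, Cauchy–Schwarz gives
$$\rho((-\infty,\lambda_0h])\ge cM.\tag{18}$$

Now put $F(\lambda)=\nu((-\infty,\lambda h])/M$. By (16), $F(\lambda)\le C(1+|\lambda|)^d$. By (17), $F(\lambda)\,\mathbb P(Z\le-1-\lambda)\to0$ for each fixed $\lambda$. Dominated convergence gives
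$$\rho((-\infty,\lambda_0h])/M=\mathbb EF(\lambda_0-Z)\to0.$$
This contradicts (18) and proves part 1.

**An interval.** Nonnegative univariate polynomials are sums of squares. So $k(\delta)/2$ is the least $n$ for which $Q\mapsto\Lambda_\delta(Q^2)$ takes a negative value on polynomials of degree at most $n$.

Parseval's identity for Hermite polynomials gives
$$e^{t\partial^2/2}(Q^2)=\sum_j\frac{t^j}{j!}\big(\partial^je^{t\partial^2/2}Q\big)^2$$
for $t>0$. Both sides are polynomial in $t$, so the identity also holds at $t=-\delta$. After the invertible substitution $\tilde Q=e^{-\delta\partial^2/2}Q$, the form becomes
$$\sum_{j\ge0}\frac{(-\delta)^j}{j!}\|\partial^j\tilde Q\|^2_{L^2(\mu)}.\tag{19}$$

We pass to a Volterra limit, a device known from the study of best constants in Markov inequalities [19]. The Legendre polynomials $e_j$, normalized in $L^2(\mu)$, satisfy
$$e_j'=\sum_{i<j,\ j-i\text{ odd}}\sqrt{(2i+1)(2j+1)}\,e_i.$$
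Put $L=(n+1)(n+2)/2$ and
$$I_j=\Big[\frac{j(j-1)}{2L},\frac{(j+1)(j+2)}{2L}\Big),\qquad|I_j|=\frac{2j+1}L .$$
Intervals whose indices have equal parity are disjoint. Embed the polynomials of degree at most $n$ isometrically in $L^2[0,1]\oplus L^2[0,1]$ by sending $e_j$ to the normalized indicator of $I_j$ in summand $j\bmod2$. Extend $\partial$ by zero on the orthogonal complement.

The operator $\partial/L$ then exchanges the two summands. Its kernel is $1$ on the rectangles $I_i\times I_j$ with $i<j$ of opposite parity, and $0$ elsewhere. This kernel converges boundedly and almost everywhere to $\mathbf 1\{x<t\}$. So $\partial/L$ converges in Hilbert–Schmidt norm to $V$ composed with the exchange.

Consequently, if $\delta L^2\to\theta>0$, the operator of the form (19) converges in norm to $A(\theta)\oplus A(\theta)$. It is the identity on the added complement, so the extension does not affect positivity.

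The operator $A(\theta)$ is the identity plus a compact operator, is continuous in $\theta$, and has $A(0)=I$. Hence $\theta_*>0$, and $A(\theta)$ is bounded below by a positive constant for each $\theta<\theta_*$. Part 1 then forces $\theta_*<\infty$.

For $\theta>\theta_*$, the binomial theorem gives
$$A(\theta_*)=\sum_{j\ge0}\frac{(\theta-\theta_*)^j}{j!}(V^*)^jA(\theta)V^j.$$
Suppose that $A(\theta)\succeq0$, and take a nonzero $g\in\ker A(\theta_*)$. Then every $V^jg$ lies in the finite-dimensional space $\ker A(\theta)$. So $V$ has a nonzero finite-dimensional invariant subspace, and hence an eigenvalue. The Volterra operator has none. Thus $A(\theta)$ has a negative direction for every $\theta>\theta_*$.

Since $L\sim n^2/2$, we conclude that $k(\delta)/2\sim(4\theta_*/\delta)^{1/4}$. This proves part 2.

**Mixed dimensions.** Lemma 3 gives the lower bound on $k$. For the upper bound, let $g$ be an affine function that vanishes on the hyperplane and has $|\nabla g|=1$. Choose $x_0\in U\cap\operatorname{supp}\mu$, and set
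$$S(x)=\Big(1-\frac{|x-x_0|^2}{4a^2}\Big)^{2n},\qquad P=g^2S\ge0.$$
On $B_a\setminus U$, both $P$ and $\Delta P$ are $O(e^{-cn})$. On $U\cap\operatorname{supp}\mu$, we have $P=0$ and $\Delta P=2S$. Every neighborhood of $x_0$ has positive mass, so $\int_US\,d\mu\ge e^{-o(n)}$. By (F4), $\sup_{B_a}|\Delta^jP|\le C(Cn^4)^j$. For $\delta n^4\le1$, (13) therefore gives
$$\Lambda_\delta(P)\le Ce^{-cn}-\delta e^{-o(n)}+C\delta^2n^8.$$
This is negative for $n=\lceil(2/c)\log(1/\delta)\rceil$ and small $\delta$, which proves part 3.

**An interval and a point.** Put $\beta=\operatorname{arccosh}b$, and let $n=O(\log(1/\delta))$. For $P\ge0$ of degree $n$, the Chebyshev and Nikolskii inequalities give
$$\sup_{[-1,b]}P\le T_n(b)\sup_{[-1,1]}P\le Cn^2e^{\beta n}\mu(P).$$
By (13) and (F4), $|\Lambda_\delta(P)-\mu(P)|\le C\delta n^6e^{\beta n}\mu(P)$. Hence $k(\delta)\ge(1-o(1))\log(1/\delta)/\beta$.

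Conversely, take $P=(x-b)^2T_n(x)^2$. The same expansion gives
$$\Lambda_\delta(P)\le C-\alpha\delta\,T_n(b)^2+C\delta^2n^8T_n(b)^2.$$
Since $T_n(b)=\cosh(n\beta)$, this is negative for some $n$ with $2n=\log(1/\delta)/\beta+O(1)$. Thus $k(\delta)\sim\log(1/\delta)/\beta$, which proves part 4. ∎

**Proof of Corollary 1.** The heat flow $t\mapsto\mu*\gamma_t$ has flux $-\frac12\nabla(\mu*\gamma_t)$. The $L^1$ norm of this flux is at most half the total variation of the density of $\mu$. Hence $W_1(q_{-\delta},\mu)=W_1(\mu*\gamma_\delta,\mu)\le C\delta$. On the other hand, $W_1(q_\delta,\mu)\ge c/\kappa$ and $\delta\kappa\to0$, by Theorem 2 and Lemma 3. ∎
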